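\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Stability of the quantized distributed gradient descent]
{Stability of the Quantized Distributed Gradient descent with small gradient stepsizes and a sharp criterion on the local Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a quantizer of relative variance $\sigma^2$, the known bounds for the quantized distributed gradient descent require the gradient stepsize $\alpha$ to exceed a multiple of $\ep\sigma^2$, where $\ep$ is the consensus stepsize. We ask whether the algorithm really breaks down below this level when the quantizer preserves signs, as the usual ones do. The answer depends on one number, the smallest eigenvalue $\lambda$ of the averaged comparison matrices of the local Hessians. If $\lambda>0$, the iterates are bounded in mean for every $\sigma$, and for quadratic costs their time averages converge almost surely to a point within $O(\alpha)$ of the optimizer. If $\lambda<0$ and the costs are quadratic, arbitrarily fine quantizers make the sample paths grow exponentially once $\alpha\log^2(1/\alpha)\ll\ep\sigma^2$, and we determine the worst growth rate to leading order. For the QSGD quantizer with any number of levels, we obtain divergence in mean with identical strongly convex quadratic costs in every dimension $n\ge3$. For such costs and small stepsizes this is impossible when $n\le2$.
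\end{abstract}

\maketitle

\section{Introduction}

Consider $N\ge2$ agents on the nodes of a connected graph who want to solve
\[
\min_{x\in\R^n}f(x):=\frac1N\sum_{i=1}^Nf_i(x),
\]
where agent $i$ has access to $f_i$ alone and talks only to its neighbors. Such problems arise in control, signal processing and machine learning, and the basic method for them is the distributed gradient descent \cite{NO,YLY}.

On links of limited capacity the messages must be quantized. One may quantize the difference between a state and a stored estimate of it \cite{KSJ}, or the state itself. We study the standard method of the second kind, the quantized decentralized gradient descent (QDGD) of \cite{RMHP}:
\begin{equation}\label{QDGD}
x_i(k+1)=(1-\ep+\ep w_{ii})x_i(k)+\ep\sum_{j\ne i}w_{ij}Q(x_j(k))-\alpha\ep\nabla f_i(x_i(k)).
\end{equation}
The quantizer belongs to the following class, named as in \cite{CL}.

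\smallskip
\noindent\textbf{(Quantization of type 2)} The random vector $Q(x)$ obeys
\[
\E\,Q(x)=x\quad\text{and}\quad\E\|Q(x)-x\|^2\le\sigma^2\|x\|^2 .
\]
There are two standard examples. For an integer $s\ge1$, the QSGD quantizer $Q^s$ of \cite{QSGD} rounds the numbers $sx_a/\|x\|$ to neighboring integers, independently and without bias, and multiplies the result by $\|x\|/s$. It has $\sigma^2=\min\{n/s^2,\sqrt n/s\}$. Random sparsification replaces each $x_a$ independently by $x_a/p$ with probability $p$ and by $0$ otherwise. It has $\sigma^2=1/p-1$. Neither quantizer ever reverses the sign of a coordinate.

The work \cite{RMHP} proved convergence of \eqref{QDGD} with stepsizes for which $\ep/\alpha\to0$; see \cite{DMR,RTM} for diminishing stepsizes and noise of bounded variance. Choi and Lee \cite{CL} treated constant stepsizes with only $f$ strongly convex. Their error estimate rests on a uniform mean-square bound for the iterates. They prove this bound under several conditions, one of which has the form
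\begin{equation}\label{ratio}
\ep\sigma^2\le c\,\alpha ,
\end{equation}
and they suggest that convexity of the local costs may widen the admissible range. Condition \eqref{ratio} is unusual because it bounds the gradient stepsize from \emph{below}. It matters for their stepsize strategy, whose second phase repeatedly halves $\alpha$ at fixed $\ep$. A similar condition appears for a single agent in \cite{KR}, where divergence was observed numerically.

Our aim is to decide whether the iterates really run away when \eqref{ratio} fails. Second moments cannot settle this, since they may blow up while the iterates stay bounded in mean (Section \ref{sec-ex}). For quadratic costs with Hessians $H_i$, let $\langle H_i\rangle$ be the comparison matrix, obtained by replacing each off-diagonal entry $h$ by $-|h|$, and put
\[
\lambda=\lambda_{\min}\Big(\frac1N\sum_{i=1}^N\langle H_i\rangle\Big).
\]
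We prove a dichotomy for sign-preserving quantizers. If $\lambda>0$, then \eqref{ratio} is not needed for boundedness in mean, and time averaging removes the quantization error completely. If $\lambda<0$, then \eqref{ratio} is necessary up to a factor $\log^2(1/\alpha)$, even for boundedness in probability: there are arbitrarily fine quantizers for which
\begin{equation}\label{growth}
\|\bx(k)\|=\exp\big((|\lambda|+o(1))\,\alpha\ep k\big)\qquad(k\to\infty,\ \text{then }\alpha\to0)
\end{equation}
with probability close to one when the initial point is large. Neither the criterion nor the rate involves $\sigma$ or the network. We also prove divergence in mean for $Q^s$ and for sparsification when all agents have the same strongly convex cost. Hence convexity of the local costs does not remove \eqref{ratio}.

The closest earlier ideas come from numerical linear algebra. Entrywise absolute values govern asynchronous linear iterations \cite{CM}. Weare and Webber \cite{WW} use an $\ell^1$ contraction, or a bound on the spectral radius of the entrywise absolute value, to prove convergence of time averages of a sparsified Richardson iteration. Our result for $\lambda>0$ adapts this idea to networks, nonlinear gradients and all sign-preserving quantizers. The converse is our main contribution. Its mechanism resembles the sign problem of quantum Monte Carlo, where Spencer, Blunt and Foulkes \cite{SBF} identified the growth rate of a particle population without cancellations and described cancellations by a model equation. Here we must prove, in fixed dimension, that cancellations are too rare to change the rate. The divergence example of \cite{BHRS} concerns biased compression of gradients, and the instability of unbiased iterations in \cite{Liu} is in mean square.

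Section \ref{sec-main} states the theorems and their consequences for choosing stepsizes. Section \ref{sec-seq} contains the one-step estimates, from which the theorems are derived in Section \ref{sec-proof}. Section \ref{sec-ex} gives examples.

\section{Main Result}\label{sec-main}

We work under three assumptions. Agents are indexed by $i,j$ and coordinates by $a,b$.

\begin{ass}
Each $f_i$ is $C^2$ with bounded Hessian, and $f$ is $\mu$-strongly convex with minimizer $x_*$. The $f_i$ need not be convex.
\end{ass}

\begin{ass}
The matrix $W=(w_{ij})$ is symmetric and stochastic, and $\beta:=\|W-\frac1N\mathbf 1\mathbf 1^\top\|<1$. We set $\rho=(1-\beta)/2$.
\end{ass}

\begin{ass}
The quantizer is unbiased and \emph{sign-preserving}: almost surely $Q(x)_a\ge0$ if $x_a\ge0$, and $Q(x)_a\le0$ if $x_a\le0$. In each round every agent broadcasts one message, and the $N$ messages are independent given the past.
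\end{ass}

We stack the states as $\bx=(x_1,\dots,x_N)\in\R^{Nn}$ and write
\begin{gather*}
\bar x=\frac1N\sum_ix_i,\qquad\bar\bx=(\bar x,\dots,\bar x),\qquad\bx_*=(x_*,\dots,x_*),\\
\nabla F(\bx)=(\nabla f_1(x_1),\dots,\nabla f_N(x_N)),\qquad D=\|\nabla F(0)\|.
\end{gather*}
Norms without a subscript are Euclidean or spectral, and $\bx(0)$ is deterministic. Define symmetric matrices $B_i$ by
\[
(B_i)_{aa}=\inf_x\partial_{aa}f_i(x),\qquad(B_i)_{ab}=-\sup_x|\partial_{ab}f_i(x)|\quad(a\ne b),
\]
and let $\bar B=\frac1N\sum_iB_i$ and $\lambda=\lambda_{\min}(\bar B)$. For quadratic costs $B_i=\langle H_i\rangle$, and we write $\bar H=\frac1N\sum_iH_i$. Let $L$ bound all the norms $\|\nabla^2f_i(x)\|$ and $\|B_i\|$. Throughout the paper the stepsizes are positive and satisfy
\begin{equation}\label{standing}
\ep(1+\alpha L)\le1 .
\end{equation}

\subsection{Stability and divergence estimates}

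The first theorem places no restriction on the size of the noise.

\begin{theorem}\label{thm-1}
Let Assumptions 1--3 hold, and suppose $\lambda>0$ and $\alpha\le\rho\lambda/(2L^2)$.
\begin{enumerate}
\item For all $k\ge0$,
\[
\E\|\bx(k)\|\le\sqrt{Nn}\,\Big[\Big(1-\frac{\lambda\alpha\ep}2\Big)^k\|\bx(0)\|+\frac{2D}\lambda\Big].
\]
\item If $Q$ is of type 2, with any $\sigma$, then $\sup_k\E\|\bx(k)\|^p<\infty$ for some $p>1$. If in addition the costs are quadratic, then $\frac1k\sum_{l<k}\bx(l)$ converges almost surely to the fixed point $\bx_\alpha$ of the unquantized algorithm, and
\[
\|\bx_\alpha-\bx_*\|\le\frac{2\alpha}\rho\Big(1+\frac L\mu\Big)\|\nabla F(\bx_*)\|.
\]
\end{enumerate}
\end{theorem}

The converse is the main theorem.

\begin{theorem}\label{thm-2}
Let Assumptions 1--2 hold for quadratic costs, with $\bar B$ irreducible and $\lambda<0$. There are $c,C,\theta>0$, depending only on $W$ and the $H_i$, with the following property. For every $\sigma\in(0,1]$ there is a quantizer $Q_\sigma$, satisfying Assumption 3 and $\|Q_\sigma(x)-x\|\le\sigma\|x\|$, such that whenever
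\[
\alpha\le\frac1e,\qquad\omega:=\frac{\alpha\log^2(1/\alpha)}{\ep\sigma^2}\le c,
\]
and all agents start at $x_0\ne0$, we have
\[
\limsup_{k\to\infty}\bigg|\frac{\log\|\bx(k)\|}{\alpha\ep k}-|\lambda|\bigg|\le C\omega
\]
with probability at least $1-C(D/\|x_0\|)^\theta$. In particular this holds almost surely if $D=0$. For every quantizer satisfying Assumption 3, the upper limit of $\log\|\bx(k)\|/(\alpha\ep k)$ is almost surely at most $|\lambda|+C\alpha$.
\end{theorem}

The quantizer $Q_\sigma$ is a weighted $\ell^1$ analogue of $Q^s$: it sends a norm and a rounded direction. Its weights come from $\bar B$, and it does not depend on the stepsizes. If $\bar B$ is reducible, the costs split over blocks of coordinates, and the theorem applies to an irreducible block with smallest eigenvalue $\lambda$.

Together the two theorems give an exact criterion. Fix quadratic costs with $\lambda\ne0$, any $\ep<1$ and any $\sigma>0$. \emph{The iterates are bounded in probability for all small $\alpha$, all initial points and all sign-preserving quantizers of type 2 with parameter $\sigma$ if and only if $\lambda>0$.}

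The third theorem treats the standard quantizers and loses no logarithm.

\begin{theorem}\label{thm-3}
Let Assumptions 1--3 hold for quadratic costs, and consider one of the following cases.
\begin{enumerate}
\item The matrix $\langle\bar H\rangle$ is irreducible and has a negative eigenvalue. The quantizer is random sparsification, or $Q^1$, or $Q^s$ with $n=3$ and $s$ a power of two.
\item The quantizer is $Q^s$ with any $s\ge1$ and $n\ge3$, and $\bar H=\mu I+uu^\top$. Here $u$ is any unit vector outside a finite union of proper subspaces determined by $n$ and $s$, and $\mu>0$ is small enough in terms of $s$ and $u$.
\end{enumerate}
There are $c,C>0$ such that, if $\alpha\le c\,\ep\sigma^2\le c^2$ and all agents start at $x_0$, then
\[
\E\|\bar x(k)\|\ge c\,(1+c\alpha\ep)^k\big(\|x_0\|-CD\big)\qquad\text{for all }k\ge0.
\]
The constants depend only on $W$, the $H_i$ and, for $Q^s$, on $s$. For sparsification they are independent of $\sigma$.
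\end{theorem}

We do not treat $\lambda=0$. For $Q^s$ and sparsification we prove divergence in mean only, and make no claim about sample paths.

\subsection{Consequences for stepsize selection}

For quadratic costs and $\alpha\le\rho\mu/(2L^2)$, the iterates are bounded in mean square when $\ep\sigma^2\le\mu\alpha/2$; see \eqref{ms} below. So the threshold in Theorem \ref{thm-2} is sharp up to $\log^2(1/\alpha)$, and the threshold in Theorem \ref{thm-3} is sharp up to a constant.

Phase 2 of the strategy in \cite{CL} doubles $\ep\sigma^2/\alpha$ at every stage, until this ratio reaches $K\alpha^2$ for a constant $K$ chosen by the user. If $\lambda>0$, no choice of $K$ can destroy boundedness in mean. Indeed, Proposition \ref{prop-up} is a one-step estimate, so it gives $\E\|\bx(k)\|\le\sqrt{Nn}\max\{\|\bx(0)\|,2D/\lambda\}$ for every deterministic schedule within the range of Theorem \ref{thm-1}. If $\lambda<0$, a large $K$ takes the stepsizes into the unstable range of Theorem \ref{thm-2}. In that case Phase 2 should also stop before $\alpha$ falls below a multiple of $\ep\sigma^2$.

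\section{Sequential estimates}\label{sec-seq}

We write $\E_k$ and $\Var_k$ for the mean and variance given the history up to time $k$. We often omit $k$, and mark time $k+1$ by a superscript $+$. Set
\[
\gamma=\alpha\ep,\qquad d_i=1-\ep(1-w_{ii}),\qquad\xi_j=Q(x_j)-x_j .
\]
Since $w_{ii}\le\frac1N+\beta(1-\frac1N)$, we have $1-w_{ii}\ge\rho$ and $0\le d_i\le1-\ep\rho$. Let $W_\circ$ be $W$ with its diagonal deleted, so that $\|W_\circ\|\le1$. With $N\times N$ matrices acting on the agent index, \eqref{QDGD} reads
\begin{equation}\label{vec}
\bx^+=(I-\ep(I-W))\bx+\ep W_\circ\bm\xi-\gamma\nabla F(\bx).
\end{equation}
The matrix $I-\ep(I-W)$ preserves $\bar x$ and multiplies $\|\bx-\bar\bx\|$ by at most $1-2\ep\rho$. The noise in $\bar x^+$ is $\frac\ep N\sum_j(1-w_{jj})\xi_j$.

\subsection{An upper estimate for the first moment}

\begin{lemma}\label{lem-A}
Let $K_i$ be symmetric matrices with $\|K_i\|\le L$, let $\kappa=\lambda_{\min}(\frac1N\sum_iK_i)$, and let $\alpha L\le\rho/2$. Put $\kappa_\alpha=\kappa-\alpha L^2/\rho$ and $\mathcal A_K=I-W+\alpha\diag(K_1,\dots,K_N)$. Then
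\[
\bx^\top\mathcal A_K\bx\ge\alpha\kappa_\alpha\|\bar\bx\|^2+\frac\rho2\|\bx-\bar\bx\|^2\ge\alpha\kappa_\alpha\|\bx\|^2 .
\]
\end{lemma}

\begin{proof}
With $r=\|\bar\bx\|$ and $t=\|\bx-\bar\bx\|$, the left side is at least $2\rho t^2+\alpha(\kappa r^2-2Lrt-Lt^2)$. Now use $2\alpha Lrt\le\rho t^2+\alpha^2L^2r^2/\rho$ and $\alpha\kappa_\alpha\le\alpha L\le\rho/2$.
\end{proof}

For quadratic costs and $\alpha\le\rho\mu/(2L^2)$, this lemma and \eqref{standing} place the spectrum of $I-\ep\mathcal A_H$ in $[-1+\gamma L,1-\gamma\mu/2]$. For a quantizer of type 2, \eqref{vec} then gives
\begin{equation}\label{ms}
(\E\|\bx^+\|^2)^{1/2}\le\big((1-\gamma\mu/2)^2+\ep^2\sigma^2\big)^{1/2}(\E\|\bx\|^2)^{1/2}+\gamma D .
\end{equation}
The factor is less than one if $\ep\sigma^2\le\mu\alpha/2$. The next estimate contains no $\sigma$. Absolute values of vectors are taken entrywise.

\begin{prop}\label{prop-up}
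Let $\alpha L\le\rho/2$, $\lambda_\alpha=\lambda-\alpha L^2/\rho$ and $\mathcal M=I-\ep\mathcal A_B$. Then $\mathcal M$ has nonnegative entries, $\|\mathcal M\|\le1-\gamma\lambda_\alpha$, and
\[
\E_k|\bx^+|\le\mathcal M|\bx|+\gamma|\nabla F(0)|\quad\text{entrywise}.
\]
In particular $\big\|\E|\bx^+|\big\|\le(1-\gamma\lambda_\alpha)\big\|\E|\bx|\big\|+\gamma D$.
\end{prop}

\begin{proof}
Write $\nabla f_i(x_i)=\nabla f_i(0)+\tilde H_ix_i$ with $\tilde H_i=\int_0^1\nabla^2f_i(tx_i)\,dt$. By \eqref{standing} the diagonal of $d_iI-\gamma\tilde H_i$ is nonnegative. Hence the absolute values of its entries are bounded by the entries of $d_iI-\gamma B_i$. Assumption 3 gives $\E|Q(x)|=|x|$, so
\[
\E_k|x_i^+|\le(d_iI-\gamma B_i)|x_i|+\ep\sum_{j\ne i}w_{ij}|x_j|+\gamma|\nabla f_i(0)| .
\]
The matrix $\mathcal M$ is symmetric with nonnegative entries, so its norm is its largest eigenvalue. Lemma \ref{lem-A} bounds this by $1-\gamma\lambda_\alpha$.
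\end{proof}

\subsection{Lower estimates for the logarithm of the norm}\label{sub-log}

In this subsection we assume the hypotheses of Theorem \ref{thm-2}. By the Perron--Frobenius theorem, $\bar Bv=\lambda v$ for a unit vector $v$ with positive entries. The matrices $G_i=\diag(v)H_i\diag(v)^{-1}$ satisfy, for every $a$,
\begin{equation}\label{col}
\frac1N\sum_i\Big(\sum_{b\ne a}|(G_i)_{ba}|-(G_i)_{aa}\Big)=-\frac{(\bar Bv)_a}{v_a}=|\lambda| .
\end{equation}

Our quantizer is systematic sampling \cite{Ma} with a random sample size. Fix an integer $M\ge2$. For $y\ne0$ let $p_a=|y_a|/\|y\|_1$. Draw $m$ uniformly from $\{M+1,\dots,2M\}$ and, independently, $\Theta$ uniformly from $[0,1)$. Set $P_M(0)=0$ and
\[
\ell_a=\Big\lfloor m\sum_{b\le a}p_b+\Theta\Big\rfloor-\Big\lfloor m\sum_{b<a}p_b+\Theta\Big\rfloor,\qquad
P_M(y)_a=\sign(y_a)\|y\|_1\frac{\ell_a}m .
\]

\begin{lemma}\label{lem-P}
The quantizer $P_M$ is unbiased and sign-preserving. It satisfies $\|P_M(y)\|_1=\|y\|_1$, $\|P_M(y)-y\|_\infty\le\|y\|_1/M$, and
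\[
\Var P_M(y)_a\ge\frac{\|y\|_1^2}{128M^2}\min\{1,Mp_a,M(1-p_a)\}.
\]
\end{lemma}

\begin{proof}
We have $\sum_a\ell_a=m$. Given $m$, the integer $\ell_a$ equals $\lfloor mp_a\rfloor$ or $\lceil mp_a\rceil$ and has mean $mp_a$. This proves everything except the last bound. It also shows that the variance is at least $\|y\|_1^2\,\E\dist(mp_a,\Z)/(8M^2)$.

Suppose $d=\min\{p_a,1-p_a\}>0$, and put $l=\lfloor\frac12\min\{M,1/d\}\rfloor\ge1$. Then
\[
\dist(mp_a,\Z)+\dist((m+l)p_a,\Z)\ge\dist(lp_a,\Z)=ld\ge\tfrac14\min\{1,Md\}.
\]
Summing over the at least $M/2$ integers $m\in(M,2M-l]$ gives $\E\dist(mp_a,\Z)\ge\frac1{16}\min\{1,Md\}$.
\end{proof}

We run \eqref{QDGD} from $x_i(0)=x_0\ne0$ with
\begin{equation}\label{Qdef}
Q(x)=\diag(v)^{-1}P_M(\diag(v)x).
\end{equation}
In the variables $y_i=\diag(v)x_i$, with $z_j=P_M(y_j)$ and $r_i=\diag(v)\nabla f_i(0)$, the algorithm is
\begin{equation}\label{yrec}
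y_i^+=d_iy_i+\ep\sum_{j\ne i}w_{ij}z_j-\gamma(G_iy_i+r_i).
\end{equation}
For $\delta\in(0,1]$ define
\begin{gather*}
S_i=\|y_i\|_1,\qquad S=\frac1N\sum_iS_i,\qquad V=\|\bar y\|_1\le S,\\
\tau=\inf\{k:\delta S(k)<D\},\qquad\Lambda=\log\frac1\alpha\ge1,\qquad\omega_M=\frac{M^2\alpha\Lambda^2}\ep .
\end{gather*}
The constants $c,C$ and those in $O(\cdot)$ depend only on $W$ and the $H_i$. We take $1/M$, $\delta$ and $\omega_M$ smaller than suitable constants of the same kind. We use freely that $\alpha\le\alpha\Lambda\le\omega_M\ep/M^2$, and that the last term of \eqref{yrec} is $O(\gamma S)$ before time $\tau$.

The idea is as follows. Near a coordinate axis, the gradient step pushes a little mass into the other coordinates, and the quantizer almost always rounds this mass back onto the axis. By \eqref{col}, this multiplies $S$ by about $1+\gamma|\lambda|$. We will show that the other steps lose only $O(\gamma)$ each on average, and that their frequency is $O(\omega_M)$. First we check that the agents stay close together.

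\begin{lemma}\label{lem-cone}
For $k\le\tau$ we have $V>0$ and $\|\by-\bar\by\|\le V/(4n^{3/2})$. There is a constant $C_0$ such that, for $k<\tau$ and $S'=(1+C_0\gamma)S$,
\begin{gather*}
S/2\le V^+\le S^+\le S'\le2S,\\
\|\bar y^+-\bar y\|\le C\ep S/M,\qquad\|\E_k\bar y^+-\bar y\|\le C\gamma S .
\end{gather*}
\end{lemma}

\begin{proof}
The first claim holds at time $0$. Suppose it holds at $k<\tau$. Then $\|y_i-\bar y\|_1\le V/(4n)$, so $S\le5V/4$. By Lemma \ref{lem-P} and $\alpha\le1/M$,
\[
\by^+=(I-\ep(I-W))\by+O(\ep S/M).
\]
This bounds $\bar y^+-\bar y$ and gives
\[
V^+\ge\Big(1-\frac{C\ep}M\Big)V,\qquad\|\by^+-\bar\by^+\|\le\frac{(1-2\ep\rho)V}{4n^{3/2}}+\frac{C\ep V}M .
\]
For large $M$ the first claim follows at time $k+1$, and $V^+\ge S/2$. Taking $\ell^1$ norms in \eqref{yrec} and using $\|z_j\|_1=S_j$ gives $S^+\le S'$. The last bound follows from unbiasedness.
\end{proof}

Let $a=a(k)$ be the first index maximizing $|\bar y_a|$, and let $\varsigma=\sign\bar y_a$. Since $|\bar y_a|\ge V/n$, Lemma \ref{lem-cone} implies
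\begin{equation}\label{lead}
\varsigma y_{ia}\ge\frac{S_i}{2n},\qquad\frac35S\le S_i\le\frac54S .
\end{equation}
Call step $k$ \emph{quiet} if every message $z_j$ lies on the axis $\R e_a$. Put $J=2\lceil2\Lambda/(\ep\rho)\rceil\le C\Lambda/\ep$. Call time $k$ \emph{settled} if $k\ge J$ and the steps $k-J,\dots,k-1$ were all quiet.

\begin{lemma}\label{lem-quiet}
A quiet step at a time $k<\tau$ changes neither $a$ nor $\varsigma$, and it satisfies
\begin{equation}\label{quiet}
\begin{split}
y_{ib}^+&=d_iy_{ib}-\gamma(G_iy_i+r_i)_b\qquad(b\ne a),\\
S_i^+&=d_iS_i+\ep\sum_{j\ne i}w_{ij}S_j+O(\gamma S).
\end{split}
\end{equation}
At a settled time $k\le\tau$ we have, for all $i$ and all $b\ne a$,
\begin{equation}\label{settled}
y_i=\varsigma Se_a+O(\alpha S),\qquad\varsigma(G_i)_{ba}\,y_{ib}\le0 .
\end{equation}
\end{lemma}

\begin{proof}
In a quiet step $z_j=\varsigma S_je_a$. Together with \eqref{yrec} and \eqref{lead}, this gives \eqref{quiet}. Since $y_j-z_j=O(S/M)$, both $\bar y$ and $\bar y^+$ equal $\varsigma Se_a+O(S/M)$. So $a$ and $\varsigma$ are unchanged.

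Now let $k$ be settled. Changing the signs of all $y_i$ and $r_i$ if needed, assume $\varsigma=1$. Averaging the second line of \eqref{quiet} gives $S^+=(1+O(\gamma))S$. Since $\gamma J\le C\alpha\Lambda$,
\[
S(l)=(1+O(\alpha\Lambda))S(k)\qquad(k-J\le l\le k).
\]
By \eqref{quiet}, each step in this window multiplies $|y_{ib}|$, for $b\ne a$, and the norm of $(S_i-S)_i$ by at most $1-\ep\rho$, up to an error $O(\gamma S(k))$. Also $(1-\ep\rho)^{J/2}\le\alpha^2$. Therefore
\[
y_i(l)=S(l)e_a+O(\alpha S(k))\qquad(k-J/2\le l\le k),
\]
which contains the first part of \eqref{settled}. In the last $J/2$ steps we thus have
\[
y_{ib}(l+1)=d_iy_{ib}(l)-\gamma S(k)\big[(G_i)_{ba}+O(\alpha\Lambda+\delta)\big].
\]
Summing the geometric series yields
\[
y_{ib}(k)=-\frac{\alpha S(k)}{1-w_{ii}}\big[(G_i)_{ba}+O(\alpha\Lambda+\delta)\big].
\]
This gives the required sign if $(G_i)_{ba}\ne0$. Otherwise there is nothing to prove.
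\end{proof}

Let $\iota=0$ at settled times and $\iota=1$ at all other times. Define
\[
U=\log S-4\Big(1-\frac VS\Big),\qquad X=\log S-4\iota\Big(1-\frac VS\Big)\ge U .
\]
The term $1-V/S$ pays in advance for cancellations between agents whose coordinates have opposite signs.

\begin{prop}\label{prop-X}
There is a constant $C_1$ such that, for $k<\tau$,
\[
\E_kX^+\ge X+\gamma\big(|\lambda|-C\omega_M-CD/S-C_1\iota\big).
\]
\end{prop}

\begin{proof}
The function $t\mapsto\log t+4V^+/t$ decreases on $(0,4V^+]$, and $S^+\le S'\le4V^+$. Hence
\begin{equation}\label{Ulow}
X^+\ge U^+\ge\log S+4V^+/S'-4 .
\end{equation}
By Jensen's inequality and Lemma \ref{lem-cone}, $\E_kV^+\ge V-C\gamma S$. So $\E_kX^+\ge U-C\gamma$, which proves the claim when $\iota=1$.

Let $k$ be settled, with $\varsigma=1$. Then $G_iy_i+r_i=SG_ie_a+O(\alpha S+D)$. If step $k$ is quiet, the sign condition in \eqref{settled} gives
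\begin{align*}
y_{ia}^+&=d_i|y_{ia}|+\ep\sum_{j\ne i}w_{ij}S_j-\gamma S(G_i)_{aa}+O(\gamma(\alpha S+D)),\\
|y_{ib}^+|&=d_i|y_{ib}|+\gamma S|(G_i)_{ba}|+O(\gamma(\alpha S+D))\qquad(b\ne a).
\end{align*}
We add these identities, average over $i$ and use \eqref{col}. Time $k+1$ is settled as well, so
\[
X^+-X=\log(S^+/S)\ge\gamma(|\lambda|-C\alpha-CD/S).
\]

It remains to consider the independent events $\{z_j\notin\R e_a\}$. The probability that $z_{jb}\ne0$ is at most $\E\ell_b\le2M|y_{jb}|/S_j$. So each of these events has probability at most $CM\alpha$.

Suppose exactly one of them occurs. Then $e_a,z_1,\dots,z_N$ lie in a common closed orthant, on which the $\ell^1$ norm is linear. Since
\[
\bar y^+=\frac1N\sum_i\big(d_iS_ie_a+\ep(1-w_{ii})z_i\big)+O(\alpha S),
\]
we get $V^+\ge(1-C\alpha)S$, and \eqref{Ulow} gives $X^+-X\ge-C\alpha$.

Two or more of the events occur with probability at most $CM^2\alpha^2$, and then \eqref{Ulow} gives $X^+-X\ge-4$. We combine the three cases using $M\alpha\le\omega_M$ and $M^2\alpha^2\le\gamma\omega_M$.
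\end{proof}

Next we show that unsettled times are rare. Define
\[
q_b=\frac MS\sum_j|y_{jb}|,\qquad q=\sum_{b\ne a}q_b,\qquad h=\min\{1,q/\ep\},
\]
and let $\pi$ be the conditional probability that step $k$ is not quiet. The bound just used for the event $z_{jb}\ne0$ gives
\begin{equation}\label{pi}
\pi\le C\min\{1,q\}.
\end{equation}
Let $\psi_0(t)=t^2$. Let $\psi_1$ be the even function with $\psi_1(0)=0$ and $\psi_1''(t)=1+(M|t|+\ep)^{-1}$. Since $M/\ep\le1/\alpha$, we have $\psi_1'(1)\le C\Lambda$. Put
\[
g_0=\sum_b\psi_0(\bar y_b/S)\in[0,1],\qquad g_1=\sum_b\psi_1(\bar y_b/S)\in[0,C\Lambda].
\]

\begin{lemma}\label{lem-g}
For $k<\tau$,
\[
\E_kg_0^+-g_0\ge c\frac{\ep^2}{M^2}\pi-C\gamma,\qquad\E_kg_1^+-g_1\ge c\frac{\ep^2}{M^2}h-C\gamma\Lambda .
\]
\end{lemma}

\begin{proof}
Let $Y_b=\bar y_b^+/S'\in[-1,1]$. Lemma \ref{lem-cone} gives
\[
|\E_kY_b-\bar y_b/S|\le C\gamma,\qquad|Y_b|\le C(q_b+\ep)/M .
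\]
For $b\ne a$, \eqref{lead} gives $M(1-|y_{jb}|/S_j)\ge M/(2n)\ge1$. By Lemma \ref{lem-P} and independence of the messages, $\Var_kY_b\ge c\ep^2M^{-2}\min\{1,q_b\}$.

Let $(\psi,g)$ be either pair. The function $\psi$ is even and convex, and $\psi''$ is nonincreasing on $[0,\infty)$. Since $S^+\le S'$, we have $g^+\ge\sum_b\psi(Y_b)$. Taylor's formula around $\E_kY_b$ now gives
\[
\E_kg^+\ge g-C\gamma\psi'(1)+c\frac{\ep^2}{M^2}\sum_{b\ne a}\min\{1,q_b\}\,\psi''\Big(\frac{C(q_b+\ep)}M\Big).
\]
For $\psi_0$ we conclude by \eqref{pi}. For $\psi_1$ the summand is at least $1$ if $q_b\ge1$, and at least $cq_b/(q_b+\ep)$ otherwise. In both cases it is at least $c\min\{1,q_b/\ep\}$, so the sum is at least $ch$.
\end{proof}

Define a countdown by $T(0)=J$, with $T^+=\max\{T-1,0\}$ after a quiet step and $T^+=J$ after any other step. Thus $\iota=1$ exactly when $T>0$. Put $R=(1-h)T+hJ\in[0,J]$.

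\begin{prop}\label{prop-R}
There is a constant $C_2$ such that, for $k<\tau$,
\[
\gamma\iota\le\gamma\,\E_k[R-R^+]+C_2\frac{\omega_M}\Lambda\,\E_k[g_1^+-g_1]+C\gamma\omega_M .
\]
\end{prop}

\begin{proof}
We claim that
\begin{equation}\label{Rdrift}
\E_kR^+\le R-\iota+C\Lambda h+C\omega_M .
\end{equation}
If $h=1$, this follows from $R^+\le J=R$. Let $h<1$, so that $q=\ep h<1$. In a quiet step, Lemma \ref{lem-quiet} gives $q^+\le q+CM\gamma$, and hence $h^+\le h+CM\alpha$. Since $T^+=T-\iota$,
\[
R^+=T^++h^+(J-T^+)\le R-(1-h)\iota+CJM\alpha\le R-\iota+h+C\omega_M .
\]
In any other step $R^+\le R-\iota+J+1$. By \eqref{pi}, $(J+1)\pi\le CJ\ep h\le C\Lambda h$. This proves \eqref{Rdrift}.

Now multiply \eqref{Rdrift} by $\gamma$, bound $h$ by Lemma \ref{lem-g}, and use $\gamma\Lambda M^2/\ep^2=\omega_M/\Lambda$.
\end{proof}

\subsection{A lower estimate for the first moment}

Let the costs be quadratic. Let $Z$ be a finite union of lines through the origin, and let $\nu$ be a positive function on $(0,1)$. We consider quantizers of type 2 that perturb the direction of every vector outside $Z$, in the sense that
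\begin{equation}\label{diff}
\begin{gathered}
\|Q(x)-x\|\le(1+\sigma^2)\|x\|\quad\text{almost surely},\\
\E\dist(Q(x),\R x)^2\ge\nu(\eta)\sigma^2\|x\|^2\quad\text{if }\dist(x,Z)\ge\eta\|x\|.
\end{gathered}
\end{equation}

\begin{prop}\label{prop-mean}
Assume \eqref{diff}. Suppose that a norm $\mathcal N$ on $\R^n$ and a number $t_0>0$ satisfy
\begin{equation}\label{expand}
\mathcal N(e^{-t_0\bar H}z)>\mathcal N(z)\qquad\text{for all }z\in Z\setminus\{0\}.
\end{equation}
There are $c,C>0$, depending only on $W,H_i,Z,\nu,\mathcal N,t_0$, such that the following holds when $\alpha\le c\,\ep\sigma^2\le c^2$. Some Lipschitz function $\Xi$ satisfies $\Xi(\bx)\le C\|\bar x\|$, $\Xi(\bar\bx)\ge c\|\bar x\|$ and
\[
\E_k\Xi(\bx^+)\ge(1+c\gamma)\Xi(\bx)-C\gamma D .
\]
\end{prop}

\begin{proof}
Write $r=\|\bar x\|$, $t=\|\bx-\bar\bx\|$ and
\[
m=\E_k\bar x^+=(I-\gamma\bar H)\bar x+O(\gamma(t+D)).
\]
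Define $\phi(x)=\int_0^{t_0}\mathcal N(e^{-l\bar H}x)\,dl$ and $\chi(x)=\mathcal N(e^{-t_0\bar H}x)-\mathcal N(x)$. Both are Lipschitz, and $\phi(e^{-\gamma\bar H}x)-\phi(x)=\int_0^\gamma\chi(e^{-l\bar H}x)\,dl$. Hence
\[
\phi(m)\ge\phi(\bar x)+\gamma\chi(\bar x)-C\gamma(\gamma r+t+D).
\]
By \eqref{expand} there are $\kappa,\eta\in(0,1)$ such that $\chi(x)\ge4\kappa\|x\|$ when $\dist(x,Z)\le\eta\|x\|$. Let $E$ be the event $\dist(\bar x,Z)>\eta r$. Put $\varphi=\phi+\frac\kappa L\|\cdot\|$ and $\Gamma=\E_k\|\bar x^+\|-\|m\|\ge0$. Since $\phi$ is convex, for small $\gamma$ we get
\begin{equation}\label{phi1}
\E_k\varphi(\bar x^+)\ge\varphi(\bar x)+\gamma\big(2\kappa r-Cr\mathbf 1_E-C(t+D)\big)+\frac\kappa L\Gamma .
\end{equation}

We next remove the term with $\mathbf 1_E$. Suppose that $E$ holds and $t+D\le\eta_1r$, where $\eta_1$ is a small constant. Then $\|x_1\|\ge r/2$ and $\dist(x_1,Z)\ge\frac\eta2\|x_1\|$. Also $\|\bar x^+\|\le Cr$, because $\ep(1+\sigma^2)\le2$. The orthogonal projection $\Pi$ onto $m^\perp$ differs in norm from the one onto $x_1^\perp$ by at most $C(\eta_1+\gamma)$. Every $y\ne0$ satisfies
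\[
\|y\|-\frac{y^\top m}{\|m\|}\ge\frac{\|\Pi y\|^2}{2\|y\|}.
\]
We apply this to $y=\bar x^+$ and use independence and \eqref{diff}. For small $\eta_1$ and $\gamma$,
\[
\Gamma\ge\frac{\ep^2}{Cr}\E_k\|\Pi\xi_1\|^2\ge\frac{\ep^2\sigma^2}{Cr}\big(\nu(\eta/2)-C(\eta_1+\gamma)\big)\|x_1\|^2\ge\frac{\ep^2\sigma^2r}C .
\]
If $\alpha/(\ep\sigma^2)$ is small, this absorbs the term $C\gamma r\mathbf 1_E$ in \eqref{phi1}. If instead $t+D>\eta_1r$, that term is at most $C\gamma(t+D)/\eta_1$. So in all cases, for some constant $C_3$,
\begin{equation}\label{phi2}
\E_k\varphi(\bar x^+)\ge\varphi(\bar x)+\gamma\big(2\kappa r-C_3(t+D)\big).
\end{equation}

Finally we remove $t$. For $\zeta\in(0,1]$, the quantity $\tilde t=(t^2+\zeta^2r^2)^{1/2}$ is a Hilbert norm of $\bx$ with $\tilde t\le\|\bx\|\le C\tilde t/\zeta$. For $\bx\ne0$ it satisfies $t^2/\tilde t\ge t-\zeta r$. By \eqref{vec} and concavity of the square root,
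\begin{align*}
\E_k\tilde t^+&\le\big(\tilde t^{\,2}-2\ep\rho t^2+\ep^2\sigma^2\|\bx\|^2\big)^{1/2}+\gamma(L\|\bx\|+D)\\
&\le\tilde t-\ep\rho(t-\zeta r)+C\ep\zeta^{-1}(\ep\sigma^2+\alpha)(r+t)+\gamma D .
\end{align*}
Choose $A=(C_3+1)/\rho$ and $\zeta=\kappa/(2A\rho)$, and set $\Xi=\varphi(\bar x)-A\alpha\tilde t$. If $\ep\sigma^2+\alpha$ is small, the last estimate and \eqref{phi2} give
\[
\E_k\Xi^+\ge\Xi+\gamma(\kappa r-CD).
\]
The proposition follows, since $\Xi\le Cr$ always and $\Xi\ge(\kappa/L-A\alpha)r$ when $t=0$.
\end{proof}

\section{Proofs of the main theorems}\label{sec-proof}

\begin{proof}[Proof of Theorem \ref{thm-1}]
Since $\lambda\le L$, the bound on $\alpha$ gives $\alpha L\le\rho/2$ and $\lambda_\alpha\ge\lambda/2$. Part (1) follows by iterating Proposition \ref{prop-up} and using $\E\|\bx\|\le\E\|\bx\|_1\le\sqrt{Nn}\,\big\|\E|\bx|\big\|$.

For part (2), let $\mathbf w=\sum_{l\ge0}\mathcal M^l\mathbf 1$. Entrywise, $\mathbf w\ge\mathbf 1$ and $\mathcal M\mathbf w=\mathbf w-\mathbf 1\le\varrho\mathbf w$ for some $\varrho\in(0,1)$. Hence $Y=\mathbf w^\top|\bx|$ satisfies
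\[
\E_kY^+\le\varrho Y+C',\qquad\E_k(Y^+)^2\le C'(1+Y)^2,
\]
where $C'$ may depend on all parameters except $k$. For $1<p<2$, H\"older's inequality gives
\[
\E_k(Y^+)^p\le(\varrho Y+C')^{2-p}\big(C'(1+Y)^2\big)^{p-1}.
\]
Take $p$ so close to $1$ that $\varrho^{2-p}(C')^{p-1}<1$. The right side is then at most $\varrho'Y^p+C''$ with $\varrho'<1$. So the $p$th moments are bounded.

Now let the costs be quadratic. Since $x^\top H_ix\ge|x|^\top B_i|x|$, we have $\lambda_{\min}(\bar H)\ge\lambda$. By Lemma \ref{lem-A}, $\mathcal A_H$ is positive definite, and $\bx_\alpha=-\alpha\mathcal A_H^{-1}\nabla F(0)$. Summing \eqref{vec} gives
\[
\mathcal A_H\sum_{l<k}(\bx(l)-\bx_\alpha)=W_\circ\sum_{l<k}\bm\xi(l)-\frac{\bx(k)-\bx(0)}\ep .
\]
The $\bm\xi(l)$ are martingale differences bounded in $L^p$ with $p>1$. Their sum is therefore $o(k)$ almost surely, by the martingale strong law \cite[Theorem 2.18]{HH}. Markov's inequality and the Borel--Cantelli lemma give $\bx(k)=o(k)$. Thus the time averages converge to $\bx_\alpha$.

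The error $\mathbf u=\bx_\alpha-\bx_*$ solves $\mathcal A_H\mathbf u=-\alpha\nabla F(\bx_*)$, and $\sum_i\nabla f_i(x_*)=0$. Pairing with $\mathbf u$ and using Lemma \ref{lem-A} gives $\|\mathbf u-\bar{\mathbf u}\|\le2\alpha\|\nabla F(\bx_*)\|/\rho$. Summing the equation over the agents gives $\sum_iH_iu_i=0$, so $\mu\|\bar{\mathbf u}\|\le L\|\mathbf u-\bar{\mathbf u}\|$. These two bounds complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2}]
We begin with the upper bound. For any quantizer satisfying Assumption 3, Proposition \ref{prop-up} gives
\[
\E\|\bx(k)\|\le C(\|\bx(0)\|+k\gamma D)(1+\gamma|\lambda_\alpha|)^k .
\]
By Markov's inequality and the Borel--Cantelli lemma, the upper limit of $\log\|\bx(k)\|/(\gamma k)$ is almost surely at most $|\lambda_\alpha|\le|\lambda|+C\alpha$. Note that $\alpha\le\omega$.

For the lower bound, let $Q_\sigma$ be the quantizer \eqref{Qdef} with $M=\lceil M_0/\sigma\rceil$. We take the constant $M_0$ so large that Subsection \ref{sub-log} applies and $\|Q_\sigma(x)-x\|\le C\|x\|/M\le\sigma\|x\|$. Then $\omega_M\le4M_0^2\omega$. Define
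\[
\Phi=X-C_1\gamma R+C_1C_2\frac{\omega_M}\Lambda g_1 .
\]
We have $|\Phi-\log S|\le C$. Propositions \ref{prop-X} and \ref{prop-R} give, for $k<\tau$,
\begin{equation}\label{drift}
\E_k\Phi^+-\Phi\ge\gamma\big(|\lambda|-C\omega-CD/S\big)\ge\gamma|\lambda|/2 .
\end{equation}
The last inequality holds once we fix $\delta$ and the bound on $\omega$ small enough.

By Lemma \ref{lem-cone}, the process $\Phi(k\wedge\tau)$ has bounded increments. So its martingale part is $o(k)$ almost surely. On the event $\{\tau=\infty\}$, the last bound in \eqref{drift} shows that $S(k)\to\infty$. Then $D/S\to0$, and the first bound gives
\[
\liminf_{k\to\infty}\frac{\log S(k)}{\gamma k}\ge|\lambda|-C\omega .
\]
Since $S$ is a norm of $\bx$, it remains to estimate $\mathbb P(\tau<\infty)$.

Let $\Psi=\Phi+c_1g_0$ with a small constant $c_1>0$. By \eqref{drift} and Lemma \ref{lem-g},
\[
\E_k\Psi^+-\Psi\ge c\,\ep^2M^{-2}\pi\qquad(k<\tau).
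\]
Given the past, any two possible values of $\by^+$ differ by $O(\ep S/M)$, and $S^+\ge S/2$. Hence each of $U^+$, $g_0^+$ and $g_1^+/\Lambda$ ranges over an interval of length $O(\ep/M)$. Moreover $0\le X^+-U^+\le C\alpha$ by \eqref{settled}, and $0\le\gamma R^+\le C\alpha\Lambda$. So $\Psi^+$ also ranges over an interval of length $O(\ep/M)$. It takes a single value when the step is quiet. Therefore
\[
\Var_k\Psi^+\le C\ep^2M^{-2}\pi .
\]
Using $e^t\le1+t+t^2$ for $|t|\le1$, we find for a small constant $\theta>0$ that
\[
\E_ke^{-\theta\Psi^+}\le\exp\big(-\theta\E_k\Psi^++\theta^2\Var_k\Psi^+\big)\le e^{-\theta\Psi}\qquad(k<\tau).
\]
Thus $e^{-\theta\Psi(k\wedge\tau)}$ is a positive supermartingale. We have $\Psi(0)\ge\log\|x_0\|-C$. If $\tau<\infty$, then $D>0$ and $\Psi(\tau)\le\log(D/\delta)+C$. Optional stopping gives $\mathbb P(\tau<\infty)\le C(D/\|x_0\|)^\theta$.
\end{proof}

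\begin{proof}[Proof of Theorem \ref{thm-3}]
Iterating Proposition \ref{prop-mean} gives
\[
\E\,\Xi(\bx(k))\ge(1+c\gamma)^k\big(\Xi(\bx(0))-CD/c\big),
\]
which implies the stated bound. So it suffices to verify \eqref{diff} and \eqref{expand}.

The relative error is at most $\max\{1,\sigma^2\}$ for sparsification and at most $\sqrt n/s$ for $Q^s$. Both numbers are at most $1+\sigma^2$. Both quantizers have independent coordinates, so
\[
\E\dist(Q(x),\R x)^2=\sum_a\Big(1-\frac{x_a^2}{\|x\|^2}\Big)\Var Q(x)_a .
\]
For sparsification this is at least $\sigma^2(\|x\|^2-\|x\|_\infty^2)$. Thus \eqref{diff} holds with $Z$ the union of the axes and $\nu(\eta)=\eta^2$. For $Q^s$ the expression is continuous on the unit sphere and vanishes there only if $sx\in\Z^n$. By compactness, \eqref{diff} holds with $Z$ the union of the lines through the integer vectors of length $s$.

\emph{Case (1).} Here $Z$ is always the union of the axes. This is clear for $s=1$. For $n=3$ and $s$ a power of two it follows by induction, because a sum of three squares is divisible by $4$ only if all three are even. Let $v$ be a positive eigenvector of $\langle\bar H\rangle$ for its smallest eigenvalue $\lambda'<0$, and let $\mathcal N(x)=\sum_av_a|x_a|$. Then
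\[
\mathcal N(e^{-t\bar H}e_a)=v_a-t(\langle\bar H\rangle v)_a+O(t^2)=v_a(1+t|\lambda'|)+O(t^2).
\]
So \eqref{expand} holds for small $t_0$.

\emph{Case (2).} Let $z_1,\dots,z_d$ span the distinct lines of $Z$. These lines include the axes. Let $u$ lie outside all the planes $\operatorname{span}(z_l,z_{l'})$ and all the hyperplanes $z_l^\perp$, which are proper subspaces because $n\ge3$. Put $\Pi=I-uu^\top$. The vectors $\Pi z_l$ are nonzero and pairwise nonparallel, and we scale the $z_l$ so that $\|\Pi z_l\|=1$. Define
\[
\mathcal N(x)=\min\Big\{\sum_l|c_l|:x=\sum_lc_lz_l\Big\}.
\]
Clearly $\mathcal N(z_l)\le1$. We claim that $\mathcal N(\Pi z_l)>1$.

Suppose instead that $\Pi z_l=\sum_{l'}c_{l'}z_{l'}$ with $\sum_{l'}|c_{l'}|\le1$. Pairing with $\Pi z_l$ gives $1=\sum_{l'}c_{l'}(\Pi z_{l'})^\top\Pi z_l$. The inner products with $l'\ne l$ have modulus less than $1$. Hence $c_l=1$ and the other coefficients vanish. Then $\Pi z_l=z_l$, which contradicts $u\notin z_l^\perp$.

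Finally, $e^{-t\bar H}=e^{-t\mu}(\Pi+e^{-t}uu^\top)$. Choosing first $t_0$ large and then $\mu$ small gives \eqref{expand}.
\end{proof}

\section{Examples}\label{sec-ex}

We close with exact computations that illustrate the criterion.

\subsection{Second moments}
Let $n=1$ and $f_i(x)=x^2/2$, so that $\lambda=1$, and use sparsification. Then
\[
\E_k(\bar x^+)^2\ge\big((1-\gamma)^2+\ep^2\sigma^2\rho^2/N\big)\bar x^2 .
\]
If $\bar x(0)\ne0$ and $\alpha$ is small, the second moment grows exponentially. At the same time $\E\|\bx(k)\|$ decays exponentially by Theorem \ref{thm-1}. Hence that theorem has no mean-square version.

\subsection{The critical dimension}
If $n\le2$, then $\langle H_i\rangle$ and $H_i$ have the same eigenvalues. So strongly convex quadratic local costs always give $\lambda>0$. For every $n\ge3$, Theorem \ref{thm-3}(2) with $H_i=\bar H$ gives identical strongly convex costs for which $Q^s$ diverges in mean.

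For $n=3$ an explicit example is $H_i=(1-r)I+r\mathbf 1\mathbf 1^\top$ with $\frac12<r<1$. Here $\lambda=1-2r<0$, and the condition number $(1+2r)/(1-r)$ can be any number above $4$. Theorem \ref{thm-3}(1) applies, and Theorem \ref{thm-2} holds with the unweighted quantizer $P_M$.

\subsection{Well-conditioned costs}
Let $n=4^l$ with $l\ge1$, and let $O=(I_4-\frac12\mathbf 1\mathbf 1^\top)^{\otimes l}$. This matrix is symmetric and orthogonal, with entries $\pm n^{-1/2}$ and a positive diagonal. For $H_i=I-rO$ with $0<r<1$ we get $\lambda=1-r\sqrt n$. So divergence can occur at every condition number above $(\sqrt n+1)/(\sqrt n-1)$.

The criterion also cannot be read from $f$ alone. Let $n=16$, and give half of the agents the Hessian $I+\frac12O$ and the other half $I-\frac12O$. Every $f_i$ is strongly convex and $\bar H=I$, yet $\lambda=-\frac78$.

\subsection{Least squares}
The experiments of \cite{CL} use the costs $\|A_ix-y_i\|^2$ with standard Gaussian $5\times10$ matrices $A_i$. The inner product of two distinct columns has mean absolute value $16/(3\pi)$. Testing $\bar B$ on the vector $\mathbf 1$ gives $\E\lambda\le10-96/\pi<-20$. Negative $\lambda$ thus arises already in this standard test problem.

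\end{document}
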